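\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{The Last Iterate of Nonconvex Decentralized Primal Averaging:\\
Exponent $2/5$ for Constant Learning Rates\\ and Isotropic Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized training returns the last model held by each agent, but convergence rates for smooth nonconvex objectives describe an average over iterations. A bound on the noise variance alone gives no rate for the last model. We show that isotropic Gaussian gradient noise does give one, and we determine it. Consider Decentralized Primal Averaging (DPA), or its one-round variant DPA-1G, with constant coefficients that satisfy an explicit stability condition. For smooth objectives that are bounded below and have bounded heterogeneity, and for sufficiently many gradient steps $T$, a tuned constant learning rate gives every agent an expected squared gradient norm of order
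\[
d^{1/5}(L\Delta)^{3/5}\bigl(\sigma^2/(nT)\bigr)^{2/5}\log^2T .
\]
Here $n$ is the number of agents, $d$ the dimension, $L$ the smoothness, $\Delta$ the initial gap, and $\sigma^2$ the noise variance. A lower bound for every constant learning rate matches this expression up to the factor $\log^2T$. No convexity, \L ojasiewicz inequality, or dissipativity is assumed. Both bounds hold for a class of stable linear methods and are, to our knowledge, new even for SGD on one machine. The proof shows that the law of a nearly reversible Markov chain changes slowly in time, whether or not the chain has mixed.
\end{abstract}

\section{Introduction}

In decentralized learning, agents minimize the average of their local losses by combining stochastic gradients with messages from their neighbors. For smooth nonconvex losses, the standard guarantee is
\begin{equation}\label{eq:avg-intro}
\frac1T\sum_{k<T}\E\norm{\nabla f(x^k)}^2=O\bigl((nT)^{-1/2}\bigr)
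\end{equation}
once $T$ is large \cite{lian,koloskova}. This describes a model taken at a random time \cite{ghadimi}. The model that is evaluated and deployed is usually the one at time $T$.

The distinction matters especially for primal averaging, which is designed to produce a good final model without learning-rate decay \cite{defazio24,defazio25}. Ghaderyan and Werner \cite{dpa} combine it with quasi-global momentum \cite{lin} to obtain DPA. Each agent returns its last output model $x_i^T$, and their experiments measure the accuracy of these models. Their analysis, as they point out, only bounds an iteration average. It also restricts the momentum in terms of the spectral gap and leaves DPA-1G open.

There is a real obstacle to a last-iterate bound. An objective can consist of a long gentle slope followed by a cliff, placed so that the method is on the cliff at time $T$. The slope acts as a clock. With exact gradients this clock is perfect, and no rate is possible \cite{drori}.

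Noise makes the slope an imprecise clock, but a more elaborate landscape might keep better time. We prove that, under isotropic Gaussian noise and at the best constant learning rate, no landscape is harder by more than logarithmic factors than the slope with a cliff or a quadratic.

\subsection{Contributions}

The first two results assume constant coefficients, isotropic Gaussian noise, and a sufficiently large $T$.
\begin{itemize}
\item We prove a rate of $(nT)^{-2/5}\log^2T$ for the model returned by each agent, uniformly over smooth nonconvex objectives with bounded initial gap and heterogeneity (Theorem~\ref{thm:upper}). It covers SGD, decentralized SGD, DPA, and DPA-1G. For the last two, all momentum parameters in $(0,1)$ are allowed when the mixing matrix has no eigenvalue below $-1/3$.
\item We prove a lower bound for every constant learning rate that matches in $T,n,d,L,\Delta$, and $\sigma$, up to $\log^2T$ (Theorem~\ref{thm:lower}). At the learning rate used for \eqref{eq:avg-intro}, the worst-case error of the last iterate is at least of order $T^{-1/4}$.
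\item We give an inequality that bounds the value of a nonnegative observable at one time by its sum over a window, for any Markov kernel that is close to a positive semidefinite reversible kernel (Theorem~\ref{thm:chain}). It needs no spectral gap.
\end{itemize}

\subsection{Related work}

Last-iterate rates for decentralized methods are available under convexity. Eisen, Dorfman, and Levy \cite{eisen} use averaged query points, and Kluger, Attia, and Koren \cite{kluger} obtain a near-optimal accelerated rate at every agent. Wu et al.\ \cite{wu} treat projected subgradient methods. Versini, Mangold, and Dieuleveut \cite{versini} study decentralized SGD as a Markov chain for strongly convex losses.

For nonconvex objectives, the gradient at the last iterate of SGD tends to zero under suitable decreasing learning rates \cite{bertsekas}, but this gives no rate that is uniform over objectives. Rates are known under Polyak--\L ojasiewicz or \L ojasiewicz inequalities \cite{karimi,tadic}. Drori and Shamir \cite{drori} prove that a fixed iterate admits no general guarantee.

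The closest positive results concern Langevin algorithms, which are gradient methods with isotropic Gaussian noise. Raginsky, Rakhlin, and Telgarsky \cite{raginsky} control the last iterate through mixing. This requires dissipativity, and the time can be exponential in the inverse temperature. Balasubramanian et al.\ \cite{bala} need only smoothness and obtain polynomial bounds, but for the time-averaged law. Our bound is polynomial and holds at a fixed time.

Two ideas from other fields guide the proof. Thermodynamic uncertainty relations say that the precision of a stochastic clock is limited by the energy it dissipates \cite{barato,gingrich}. Symmetric Markov semigroups are analytic on $L^p$ \cite{stein}, in a sector of angle of order $\sqrt{p-1}$ as $p\downarrow1$ \cite{liskevich}. Lemma~\ref{lem:eig} is a discrete-time version of the latter estimate that tolerates a nonreversible perturbation. Comparison with a diffusion by Girsanov's theorem is standard \cite{dalalyan,raginsky}. It does not suffice here by itself, because the resulting bound over the whole run grows like $T^{1/5}$.

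\section{Algorithm and setup}

There are $n$ agents with losses $f_i:\R^d\to\R$, and $f=n^{-1}\sum_if_i$. All agents start at $x_0$. At gradient step $k$, agent $i$ queries a point $z_i^k$ and receives $g_i^k=\nabla f_i(z_i^k)+\xi_i^k$. We write $g_k$ and $\xi_k$ for the stacked vectors, and a bar for an average over agents.

\subsection{DPA and DPA-1G}

Let $W$ be symmetric and doubly stochastic, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$. Fix $a\in(0,1]$, $b\in[0,1]$, and $\beta_1,\beta_2\in(0,1)$. With one column per agent, an iteration of DPA \cite{dpa} is
\begin{align*}
Z&=bY+(1-b)X, & Y^+&=\bigl(Y-\eta(\beta_1U+G)\bigr)W,\\
U^+&=(1-\beta_2)U+\beta_2(Y-Y^+)/\eta, & X^+&=\bigl((1-a)X+aY^+\bigr)W.
\end{align*}
Here $G$ contains the stochastic gradients at $Z$, and initially $X=Y=x_0\mathbf 1^\top$ and $U=0$. The columns of $X$ are the output models.

DPA-1G has a period $T_x\ge2$. In the first $T_x-1$ iterations of each period, it omits $W$ from the update of $X$. In the remaining iteration it keeps $Y$ and $U$, computes no gradient, and sets $X^+=((1-a)X+aY)W$.

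Throughout, $k$ and $T$ count gradient steps. For DPA-1G these make up at least half of the iterations.

\subsection{Stable linear methods}

The analysis uses only the following structure.

\begin{definition}\label{def:stable}
A \emph{stable linear method} with learning rate $\gamma>0$ has a state $(\hat x_k,h_k)$, where $\hat x_k\in\R^d$ and $h_k$ is a finite list of vectors in $\R^d$. It starts at $(x_0,0)$ and satisfies
\begin{equation}\label{eq:method}
\begin{aligned}
\hat x_{k+1}&=\hat x_k-\gamma\bar g_k, &\qquad h_{k+1}&=A_kh_k+E_kg_k,\\
z_i^k&=\hat x_k+\gamma R_{k,i}h_k, & x_i^k&=\hat x_k+\gamma R'_{k,i}h_k .
\end{aligned}
\end{equation}
The matrices act identically on the $d$ coordinates, do not depend on $\gamma$, and have a common period $\tau$ in $k$. The product $A_{\tau-1}\cdots A_0$ has spectral radius less than one. Agent $i$ returns $x_i^T$.
\end{definition}

SGD is the case $h_k=0$. For decentralized SGD with $\lambda_n>-1$, $\hat x_k$ is the network average and $\gamma h_k$ is the consensus error.

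\begin{proposition}\label{prop:dpa}
DPA and DPA-1G are stable linear methods with $\gamma=\eta/(1-\beta_1)$ whenever
\begin{equation}\label{eq:stability}
\lambda_n>-\frac{2-\beta_2}{2-\beta_2+2\beta_1\beta_2}.
\end{equation}
This holds for all $\beta_1,\beta_2\in(0,1)$ if $\lambda_n\ge-1/3$, as on a ring with weights $1/3$.
\end{proposition}

We write $c,C$ for positive universal constants. Constants $c_M,C_M$ may also depend on the method, including $n$ and $W$, but not on $\gamma$, $T$, $d$, or the losses.

\subsection{Assumptions}

\begin{assumption}[Smoothness]\label{a1}
Each $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Initial gap]\label{a2}
$f(x_0)-\inf f\le\Delta$.
\end{assumption}
\begin{assumption}[Heterogeneity]\label{a3}
$n^{-1}\sum_i\norm{\nabla f_i(x)-\nabla f(x)}^2\le\zeta^2$ for every $x$.
\end{assumption}
\begin{assumption}[Isotropic Gaussian noise]\label{a4}
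The $\xi_i^k$ are independent with law $\mathcal N(0,(\sigma^2/d)I_d)$, where $\sigma>0$.
\end{assumption}

The first three are assumptions of \cite{dpa}. The fourth is stronger than bounded variance. Remark~\ref{rem:noise} shows that some strengthening is necessary.

\section{Convergence analysis}

Define
\begin{equation}\label{eq:tuning}
r_T=\left(\frac{d\,\sigma^4}{(nTL\Delta)^2}\right)^{1/5},\qquad
\gamma_T=\frac{n\Delta r_T}{\sigma^2},\qquad
\Lambda=2+d+\frac{\sigma+\zeta}{\sqrt{L\Delta}}+\frac{\sqrt{L\Delta}}{\sigma}.
\end{equation}
Both main theorems hold for $T\ge T_0:=C_M\Lambda^C$. For a fixed method, this threshold is polynomial in the problem parameters and is the same for all losses that satisfy the assumptions. We have not optimized it.

\subsection{Guarantee for the returned models}

\begin{theorem}[Last-iterate upper bound]\label{thm:upper}
Suppose Assumptions~\ref{a1}--\ref{a4} hold and $T\ge T_0$. A stable linear method with $\gamma=\gamma_T$ satisfies, for every agent $i$,
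\[
\E\norm{\nabla f(x_i^T)}^2\le CL\Delta r_T\log^2T
=C\,d^{1/5}(L\Delta)^{3/5}\Bigl(\frac{\sigma^2}{nT}\Bigr)^{2/5}\log^2T .
\]
\end{theorem}

Apart from the logarithm, the bound depends on $n$ and $T$ through $nT$, so the returned models have linear speedup. The network, momentum, and heterogeneity enter only through $T_0$.

\subsection{Matching lower bound}

\begin{theorem}[Last-iterate lower bound]\label{thm:lower}
Fix a stable linear method, suppose Assumption~\ref{a4} holds, and let $T\ge T_0$. For every $\gamma>0$ there are losses $f_1=\dots=f_n$ satisfying Assumptions~\ref{a1} and~\ref{a2} such that, for every $i$,
\[
\E\norm{\nabla f(x_i^T)}^2\ge cL\Delta r_T .
\]
If $1/(Lr_TT)<\gamma<\gamma_T$, the right-hand side can be replaced by
\begin{equation}\label{eq:lower2}
\frac{cL\Delta}{\sqrt{L\gamma T}+L\gamma T\sqrt{\gamma\sigma^2/(nd\Delta)}} .
\end{equation}
\end{theorem}

\begin{corollary}
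Consider SGD, or DPA or DPA-1G with constant coefficients satisfying \eqref{eq:stability}. Under Assumption~\ref{a4} and for $T\ge T_0$,
\[
cL\Delta r_T\le\inf_{\gamma>0}\ \sup_{f_1,\dots,f_n}\ \max_i\E\norm{\nabla f(x_i^T)}^2\le CL\Delta r_T\log^2T,
\]
where the supremum is over losses satisfying Assumptions~\ref{a1}--\ref{a3}.
\end{corollary}

For comparison, the usual descent argument gives the following bound. It includes DPA-1G and does not need Gaussian noise.

\begin{proposition}[Iteration average]\label{prop:avg}
Suppose Assumptions~\ref{a1}--\ref{a3} hold. Suppose that, given the past, the agents' noises are independent and centered, with variance at most $\sigma^2$. If $L\gamma\le c_M$, a stable linear method satisfies, for all $i$ and $T\ge1$,
\[
\frac1T\sum_{k<T}\E\norm{\nabla f(x_i^k)}^2\le\frac{12\Delta}{\gamma T}+\frac{6L\gamma\sigma^2}{n}+C_ML^2\gamma^2(\sigma^2+\zeta^2).
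\]
\end{proposition}

With $\gamma\asymp T^{-1/2}$, this is $O(T^{-1/2})$, while \eqref{eq:lower2} is $\Omega(T^{-1/4})$. The last iterate is best served by the larger learning rate $\gamma_T\asymp T^{-2/5}$. Even then, its worst-case rate is slower than that of a randomly stopped run.

\begin{remark}[Bounded variance is not enough]\label{rem:noise}
The following continuity argument is in the spirit of \cite{drori}. Take exact gradients, $d=L=\Delta=1$, and $f_i'(x)=-\frac12(1-|x-y|)_+$ with a parameter $y\in\R$. For fixed $\gamma,T,i$, the output $x_i^T$ is a bounded continuous function of $y$. It therefore equals $y$ for some $y$, and then $|f'(x_i^T)|^2=1/4$.
\end{remark}

\subsection{From a window of iterations to a single iteration}

The exponent has a simple informal explanation. The method runs for time $t=\gamma T$ at temperature $\theta=\gamma\sigma^2/(2nd)$. A slope that uses up the gap $\Delta$ in time $t$ has an arrival time that is uncertain by about $t\sqrt{\theta/\Delta}$. A descent bound over a window of this length is of order $\Delta^{3/2}/(t\sqrt\theta)+L\theta d$, and $\gamma_T$ balances the two terms. The next theorem supplies such a window for every objective.

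Call a Markov kernel $P$ on a standard Borel space \emph{$\kappa$-reversible} with respect to a $\sigma$-finite measure $\pi$ if there is a Markov kernel $Q$ with these properties:
\begin{itemize}
\item $Q$ is reversible for $\pi$ and positive semidefinite on $L^2(\pi)$;
\item $P(x,dy)=\ell(x,y)Q(x,dy)$, where $\int(\ell(x,y)-1)^2Q(x,dy)\le\kappa$ for every $x$.
\end{itemize}

\begin{theorem}\label{thm:chain}
Let $(S_j)$ be a Markov chain with a $\kappa$-reversible kernel and initial law $u\pi$. Let $q\ge2$ and $1/p+1/q=1$. Let $m,N$ be positive integers with $N\ge700qm$ and $\kappa N\le q$, and put $J=\lceil N/(1008m\sqrt q)\rceil$. For every measurable $\varphi\ge0$,
\[
\E\varphi(S_N)\le\frac mJ\sum_{|j|\le m(J-1)}\E\varphi(S_{N+j})+10Ne^{-m}\norm u_{L^p(\pi)}\norm\varphi_{L^q(\pi)} .
\]
\end{theorem}

We apply this to blocks of about $1/(L\gamma)$ steps, with $q=\Delta/\theta$. For this choice of $q$, the norm of $u$ is bounded by a constant, even when mixing takes exponentially long.

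\section{Conclusion}

Under isotropic Gaussian noise, the models returned by stable constant-coefficient versions of DPA and DPA-1G converge uniformly over smooth nonconvex objectives. The best exponent for a constant learning rate is $2/5$, and the same is true for SGD.

The proof uses isotropy to obtain a reversible reference process, and constant coefficients to obtain a time-homogeneous chain. It does not cover anisotropic or state-dependent mini-batch noise, or the warmup and coefficient schedules in the experiments of \cite{dpa}. The exponents in those settings, and the need for the factor $\log^2T$, remain open.

\begin{thebibliography}{99}\small
\bibitem{bala} K. Balasubramanian, S. Chewi, M. Erdogdu, A. Salim, S. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. COLT, 2022.
\bibitem{barato} A. Barato, U. Seifert. Thermodynamic uncertainty relation for biomolecular processes. Phys. Rev. Lett. 114, 2015.
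\bibitem{bertsekas} D. Bertsekas, J. Tsitsiklis. Gradient convergence in gradient methods with errors. SIAM J. Optim. 10, 2000.
\bibitem{dalalyan} A. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. J. R. Stat. Soc. B 79, 2017.
\bibitem{defazio24} A. Defazio et al. The road less scheduled. NeurIPS, 2024.
\bibitem{defazio25} A. Defazio, K. Mishchenko, P. Raman, H.-J. M. Shi, L. Xiao. Smoothing DiLoCo with primal averaging for faster training of LLMs. arXiv:2512.17131.
\bibitem{drori} Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. ICML, 2020.
\bibitem{eisen} O. Eisen, R. Dorfman, K. Levy. Enhancing parallelism in decentralized stochastic convex optimization. arXiv:2506.00961.
\bibitem{dpa} D. Ghaderyan, S. Werner. DPA: Decentralized primal averaging with quasi-global momentum for highly heterogeneous data. arXiv:2611.16871.
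\bibitem{ghadimi} S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim. 23, 2013.
\bibitem{gingrich} T. Gingrich, J. Horowitz. Fundamental bounds on first passage time fluctuations for currents. Phys. Rev. Lett. 119, 2017.
\bibitem{karimi} H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--\L ojasiewicz condition. ECML PKDD, 2016.
\bibitem{kittaneh} F. Kittaneh, Y. Manasrah. Improved Young and Heinz inequalities for matrices. J. Math. Anal. Appl. 361, 2010.
\bibitem{kluger} N. Kluger, A. Attia, T. Koren. Near-optimal decentralized stochastic convex optimization over networks. arXiv:2606.04757.
\bibitem{koloskova} A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. Stich. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020.
\bibitem{lian} X. Lian et al. Can decentralized algorithms outperform centralized algorithms? NeurIPS, 2017.
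\bibitem{lin} T. Lin, S. P. Karimireddy, S. Stich, M. Jaggi. Quasi-global momentum: accelerating decentralized deep learning on heterogeneous data. ICML, 2021.
\bibitem{liskevich} V. Liskevich, M. Perelmuter. Analyticity of submarkovian semigroups. Proc. Amer. Math. Soc. 123, 1995.
\bibitem{mironov} I. Mironov. R\'enyi differential privacy. IEEE CSF, 2017.
\bibitem{raginsky} M. Raginsky, A. Rakhlin, M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. COLT, 2017.
\bibitem{stein} E. Stein. \emph{Topics in Harmonic Analysis Related to the Littlewood--Paley Theory}. Princeton, 1970.
\bibitem{tadic} V. Tadi\'c. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. Stochastic Process. Appl. 125, 2015.
\bibitem{versini} L. Versini, P. Mangold, A. Dieuleveut. Tight analysis of decentralized SGD: a Markov chain perspective. arXiv:2601.07021.
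\bibitem{wu} H. Wu, C. Yin, Y. Dai, L. Wang. Optimal last-iterate rates for the projected decentralized stochastic subgradient method. arXiv:2611.11992.
\end{thebibliography}

\appendix
\section{Algorithm details and additional notation}

\subsection{Proof of Proposition~\ref{prop:dpa}}

Use the auxiliary iterate $\hat x=\bar y-(\gamma\beta_1/\beta_2)\bar u$ of \cite[Lemma 3]{dpa}. In a gradient iteration,
\[
\bar y^+=\bar y-\eta(\beta_1\bar u+\bar g),\qquad \bar u^+=(1-\beta_2+\beta_1\beta_2)\bar u+\beta_2\bar g,
\]
so $\hat x^+=\hat x-\gamma\bar g$. Let $h$ consist of $\bar u$, $(\bar x-\bar y)/\eta$, and the deviations of $U$, $Y/\eta$, and $X/\eta$ from their column averages. The update of $h$ is linear in $(h,g)$ and does not involve $\eta$. Queries and outputs have the form \eqref{eq:method}.

A gradient-free iteration preserves $\hat x$ and acts linearly on $h$. Merge it with the next gradient step, or with the output map if the run ends there. The period is then $T_x-1$.

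The recursion for $h$ is block triangular. The diagonal factors of $\bar u$, of $\bar x-\bar y$, and of the deviation of $X$ have modulus at most $1-\beta_2(1-\beta_1)$, $1-a$, and $1-a$, respectively. For an eigenvalue $\nu\ne1$ of $W$, the block of $(Y/\eta,U)$ is
\[
\begin{pmatrix}\nu&-\nu\beta_1\\ \beta_2(1-\nu)&1-\beta_2+\beta_1\beta_2\nu\end{pmatrix}.
\]
Its determinant $\nu(1-\beta_2+\beta_1\beta_2)$ has modulus less than one. Its characteristic polynomial equals $\beta_2(1-\nu)>0$ at $1$, and $2-\beta_2+\nu(2-\beta_2+2\beta_1\beta_2)>0$ at $-1$. Both roots therefore lie in the open unit disk. The last claim follows from $\beta_2(1+\beta_1)<2$. \qed

\subsection{Normalization and notation}

Rescaling $x$ and $f$, we assume from now on that $L=\Delta=1$ and $\inf f=0$. This replaces $\gamma$ by $L\gamma$ and divides $\sigma$ and $\zeta$ by $\sqrt{L\Delta}$. Smoothness gives $\norm{\nabla f}^2\le2f$. Put
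\[
r=\frac{\gamma\sigma^2}{n},\qquad \theta=\frac r{2d},\qquad
\mathcal G(x)=(\nabla f_i(x))_{i\le n},\qquad \bar\nabla_k=\frac1n\sum_i\nabla f_i(z_i^k).
\]

The notation $O^*(\cdot)$ hides a factor $C_M(\Lambda\log T)^C$. Every condition on $T$ below follows from one of the form $O^*(T^{-c})\le1$, so all of them hold for $T\ge T_0$. When $\gamma=\gamma_T$, the quantities $\gamma,r,\theta$ are $O^*(T^{-2/5})$, their reciprocals are $O^*(T^{2/5})$, and
\begin{equation}\label{eq:balance}
r=r_T,\qquad \gamma T=\sqrt d\,r^{-3/2},\qquad \frac1{\gamma T\sqrt\theta}=\sqrt2\,r .
\end{equation}

Stability and smoothness give, for any initial $h_0$ and any starting phase,
\begin{equation}\label{eq:stab}
\norm{h_k}\le C_M\Bigl(e^{-c_Mk}\norm{h_0}+\sum_{j<k}e^{-c_M(k-j)}\norm{g_j}\Bigr),
\end{equation}
\begin{equation}\label{eq:local}
\norm{\bar\nabla_k-\nabla f(\hat x_k)}\le C_M\gamma\norm{h_k},\qquad
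\norm{g_k}\le C_M\bigl(\norm{\nabla f(\hat x_k)}+\zeta+\gamma\norm{h_k}\bigr)+\norm{\xi_k}.
\end{equation}

\subsection{Standard facts}

Let $Q_t$ be the transition kernel of the Langevin diffusion
\begin{equation}\label{eq:langevin}
dx(t)=-\nabla f(x(t))\,dt+\sqrt{2\theta}\,dV_t,
\end{equation}
where $V$ is a standard Brownian motion. The operators $Q_t$ form a self-adjoint contraction semigroup on $L^2(\pi_0)$, where $\pi_0(dx)=e^{-f(x)/\theta}dx$. This measure may be infinite.

For $\alpha\ge2$, let $D_\alpha(P\|Q)=(\alpha-1)^{-1}\log\int(dP/dQ)^\alpha dQ$. We use the following properties; see \cite{mironov} for the first three.
\begin{enumerate}
\item[(R1)] $D_\alpha$ is nondecreasing in $\alpha$ and does not increase when a common kernel is applied. Also, $P(A)^2\le e^{D_2(P\|Q)}Q(A)$.
\item[(R2)] The divergence of two joint laws is at most that of their first marginals plus the supremum of the conditional divergences.
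\item[(R3)] $D_\alpha(P\|Q)\le2D_{2\alpha}(P\|P')+D_{2\alpha}(P'\|Q)$.
\item[(R4)] Suppose that under $P$ a process solves \eqref{eq:langevin} with an additional adapted drift $e_t$, and let $I=(2\theta)^{-1}\int\norm{e_t}^2dt$. If $\E e^{2\alpha^2I}<\infty$, there is a law $P'$ on the same space under which it solves \eqref{eq:langevin}, and
$D_\alpha(P\|P')\le\frac1{2(\alpha-1)}\log\E e^{2\alpha^2I}$.
\end{enumerate}
For (R4), Girsanov's theorem gives $dP/dP'=e^{M+I/2}$, where $M$ is a $P$-martingale with quadratic variation $I$. Then apply Cauchy--Schwarz and $\E e^{2(\alpha-1)M-2(\alpha-1)^2I}\le1$.

\section{Proof of Theorem~\ref{thm:chain}}

The measure $\mathsf M(dx,dy)=\pi(dx)Q(x,dy)$ is symmetric. Densities with respect to $\pi$ evolve by
\[
(\mathcal Pu)(y)=\int u(x)\ell(x,y)\,Q(y,dx).
\]
We work on complex $L^p(\pi)$. Since $p\le2$, Jensen's inequality gives
\begin{equation}\label{eq:lp}
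\int\ell^p\,Q(x,dy)=\int\ell^{p-1}P(x,dy)\le(1+\kappa)^{p-1}\le1+(p-1)\kappa .
\end{equation}
A second use of Jensen's inequality, with the symmetry of $\mathsf M$, gives $\norm{\mathcal P}\le(1+\kappa)^{1/q}\le1+\kappa/q$.

\subsection{Step 1: approximate eigenvalues}

\begin{lemma}\label{lem:eig}
Suppose $|\lambda|=1$, $\norm u_p=1$, and $\norm{\mathcal Pu-\lambda u}_p\le\varepsilon$. If $\omega:=q\varepsilon+\kappa\le1/100$, then $|\lambda-1|\le12\omega/\sqrt q$.
\end{lemma}

\begin{proof}
In this proof, unmarked integrals and $L^2$ norms are taken with respect to $\mathsf M$, and $\top$ exchanges $x$ and $y$. Write $u=|u|e^{i\psi}$ and set
\[
F=|u(x)|^p\ell(x,y)^p,\qquad G=|u(y)|^p,\qquad w=F^{1/p}G^{1/q},\qquad \chi=e^{i(\psi(x)-\psi(y))}.
\]
The number $z=\int w\chi$ is the pairing of $\mathcal Pu$ with the unit vector $|u|^{p-1}e^{-i\psi}$ of $L^q(\pi)$. Hence $|z-\lambda|\le\varepsilon$.

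We use the refined Young inequality \cite{kittaneh}
\[
w=F^{1-2/q}\bigl(\sqrt{FG}\bigr)^{2/q}\le\Bigl(1-\frac2q\Bigr)F+\frac2q\sqrt{FG}
=\frac Fp+\frac Gq-\frac{(\sqrt F-\sqrt G)^2}{q}.
\]
Together with \eqref{eq:lp}, it gives
$1-\varepsilon\le\int w\le1+\kappa/q-\norm{\sqrt F-\sqrt G}^2/q$. Therefore $\norm{\sqrt w}\le1.01$, and
\begin{equation}\label{eq:two}
\norm{\sqrt F-\sqrt G}^2\le\omega,\qquad
\int w|\chi-\lambda|^2=2\Bigl(\int w-\operatorname{Re}(\bar\lambda z)\Bigr)\le\frac{2\omega}q .
\end{equation}

Since $|\ell^{p/2}-1|\le|\ell-1|$, we have $\norm{\sqrt F-\sqrt{G^\top}}^2\le\kappa\le\omega$. The function $\sqrt w$ lies between $\sqrt F$ and $\sqrt G$. Thus
\begin{equation}\label{eq:sym}
\norm{\sqrt w-\sqrt G}\le\sqrt\omega,\qquad
\norm{\sqrt w-\sqrt{G^\top}}\le2\sqrt\omega,\qquad
\norm{\sqrt w-\sqrt{w^\top}}\le3\sqrt\omega,
\end{equation}
where the third bound combines the first with the transpose of the second.

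The function $\operatorname{Im}\chi$ is antisymmetric, so $\int\sqrt{ww^\top}\operatorname{Im}\chi=0$. By \eqref{eq:two} and \eqref{eq:sym},
\[
|\operatorname{Im}z|=\Bigl|\int\bigl(\sqrt w-\sqrt{w^\top}\bigr)\sqrt w\operatorname{Im}\chi\Bigr|
\le3\sqrt\omega\Bigl(\sqrt{2\omega/q}+1.01|\operatorname{Im}\lambda|\Bigr).
\]
Using $|z-\lambda|\le\omega/q$ and $\sqrt\omega\le0.1$, we obtain $|\operatorname{Im}\lambda|\le8\omega/\sqrt q<0.06$.

It remains to exclude $\lambda$ near $-1$. Positive semidefiniteness of $Q$, applied to $|u|^{p/2}e^{i\psi}$, gives $\int\sqrt{GG^\top}\chi\ge0$. By \eqref{eq:sym}, $\int|w-\sqrt{GG^\top}|\le3.01\sqrt\omega$. Hence $\operatorname{Re}\lambda\ge-0.32$. Since $|\lambda|=1$ and $|\operatorname{Im}\lambda|<0.06$, this forces $\operatorname{Re}\lambda>0$. Then $|\lambda-1|\le\sqrt2\,|\operatorname{Im}\lambda|\le12\omega/\sqrt q$.
\end{proof}

\subsection{Step 2: a filter in time}

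Set $\varepsilon=6m/N$ and $\delta=84m\sqrt q/N<0.09$. The hypotheses give $\norm{\mathcal P}\le1+1/N$, $\omega\le7qm/N\le1/100$, and $12\omega/\sqrt q\le\delta$. Consider the connected set
\[
\Omega=\bigl\{\lambda:\ \bigl||\lambda|-1\bigr|\le\varepsilon/2,\ |\arg\lambda|\ge2\delta\bigr\}.
\]
Lemma~\ref{lem:eig}, applied to $\lambda/|\lambda|$, shows that $\norm{(\lambda-\mathcal P)v}_p\ge(\varepsilon/2)\norm v_p$ for all $\lambda\in\Omega$ and all $v$. Boundary points of a spectrum are approximate eigenvalues, and $\Omega$ contains points of modulus greater than $\norm{\mathcal P}$. Therefore $\Omega$ is disjoint from the spectrum, and the resolvent has norm at most $2/\varepsilon\le N$ there.

Enclose the spectrum by a contour made of:
\begin{itemize}
\item the arc $|\lambda|=1-\varepsilon/2$, $|\arg\lambda|\ge2\delta$;
\item the arc $|\lambda|=1+2/N$, $|\arg\lambda|\le2\delta$;
\item the two radial segments that join them.
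\end{itemize}
Its length is less than $8$. The resolvent has norm at most $N$ on all of it, by the Neumann series on the second arc.

Let $\Phi(\lambda)=\sum_{|j|<J}(J-|j|)J^{-2}\lambda^j$ be the Fej\'er kernel, and let $\Pi(\lambda)=\lambda^N(1-\Phi(\lambda))^m$. We have $J-1<1/(12\delta)$ and $m(J-1)\le N/2$, so $\Pi$ is a polynomial.

On the first arc, $|1-\Phi|\le3$ and $|\lambda|^N\le e^{-3m}$. On the rest of the contour, $|\log\lambda|\le3\delta$, so $|1-\Phi|\le e^{1/4}-1<1/e$, while $|\lambda|^N\le e^2$. Thus $|\Pi|\le e^{2-m}$ on the contour, and Cauchy's formula gives $\norm{\Pi(\mathcal P)}\le10Ne^{-m}$.

Write $1-(1-\Phi)^m=\sum_{|j|\le m(J-1)}c_j\lambda^j$. On the unit circle $0\le\Phi\le1$, so this function lies between $0$ and $m\Phi$. The mean of $\Phi$ on the circle is $1/J$, and hence $|c_j|\le m/J$. Finally,
\[
\mathcal P^N=\sum_jc_j\mathcal P^{N+j}+\Pi(\mathcal P).
\]
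Apply this to the initial density and integrate against $\varphi\ge0$. \qed

\section{Proof of Theorem~\ref{thm:upper}}

\subsection{Step 1: descent over a window}

\begin{lemma}\label{lem:descent}
Under the assumptions of Proposition~\ref{prop:avg}, run the method for $K$ steps from any state $(\hat x_0,h_0)$ and any phase. Put $\Sigma_K=\sum_{k<K}\E\norm{\nabla f(\hat x_k)}^2$. Then
\begin{align}
\sum_{k\le K}\E\norm{h_k}^2&\le C_M\bigl(\norm{h_0}^2+\Sigma_K+K(\sigma^2+\zeta^2)\bigr),\label{eq:hsum}\\
\E f(\hat x_K)+\frac\gamma4\Sigma_K&\le f(\hat x_0)+\frac{K\gamma r}2+C_M\gamma^3\bigl(\norm{h_0}^2+K(\sigma^2+\zeta^2)\bigr).\label{eq:descent}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:stab} and Young's convolution inequality,
$\sum_{k\le K}\norm{h_k}^2\le C_M(\norm{h_0}^2+\sum_{k<K}\norm{g_k}^2)$. Insert \eqref{eq:local} and absorb the terms $\gamma^2\norm{h_k}^2$ to obtain \eqref{eq:hsum}. For $\gamma\le1$, smoothness gives
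\begin{align*}
\E[f(\hat x_{k+1})\mid\text{past}]
&\le f(\hat x_k)-\gamma\langle\nabla f(\hat x_k),\bar\nabla_k\rangle+\frac{\gamma^2}2\norm{\bar\nabla_k}^2+\frac{\gamma r}2\\
&\le f(\hat x_k)-\frac\gamma2\norm{\nabla f(\hat x_k)}^2+C_M\gamma^3\norm{h_k}^2+\frac{\gamma r}2 .
\end{align*}
Sum over $k$, use \eqref{eq:hsum}, and absorb $C_M\gamma^3\Sigma_K$.
\end{proof}

Proposition~\ref{prop:avg} follows. Indeed, $\norm{\nabla f(x_i^k)}^2\le2\norm{\nabla f(\hat x_k)}^2+C_M\gamma^2\norm{h_k}^2$, so the sum of the expected left-hand sides is at most $3\Sigma_T+C_M\gamma^2T(\sigma^2+\zeta^2)$.

\subsection{Step 2: confinement to a sublevel set}

For the rest of this appendix, $\gamma=\gamma_T$ and Assumption~\ref{a4} holds. At this learning rate, \eqref{eq:descent} allows $f$ to grow like $T^{1/5}$. We first rule this out with high probability.

\begin{lemma}\label{lem:heat}
For $t\ge\gamma$, the law $Q_t(x_0,\cdot)$ has a density $w_t$ with respect to $\pi_0$, and $\norm{w_t}_{L^2(\pi_0)}^2\le\exp(1/\theta+O^*(1))$.
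\end{lemma}

\begin{proof}
For smooth $f$, Girsanov's theorem and It\^o's formula give the density of the diffusion on $[0,\gamma]$, relative to the process without drift, as
\[
\exp\Bigl(\frac{f(x_0)-f(x(\gamma))}{2\theta}+\int_0^\gamma\Bigl(\frac{\operatorname{tr}\nabla^2f}2-\frac{\norm{\nabla f}^2}{4\theta}\Bigr)dt\Bigr).
\]
Consequently,
\[
Q_\gamma(x_0,dy)\le e^{(f(x_0)-f(y))/(2\theta)+d\gamma/2}\,\mathcal N(x_0,2\theta\gamma I)(dy).
\]
This extends to Lipschitz $\nabla f$ by mollification. Squaring the density and integrating gives $\norm{w_\gamma}^2\le e^{1/\theta+d\gamma}(\theta\gamma)^{-d/2}$. The norm is nonincreasing in $t$.
\end{proof}

Realize the average noise as $-\gamma\bar\xi_k=\sqrt{2\theta}\,(V_{(k+1)\gamma}-V_{k\gamma})$. The centered noises $\xi_i^k-\bar\xi_k$ are independent of $V$. For $k\gamma\le t<(k+1)\gamma$, set
\[
\hat x(t)=\hat x_k-(t-k\gamma)\bar\nabla_k+\sqrt{2\theta}\,(V_t-V_{k\gamma}),\qquad e_t=\nabla f(\hat x(t))-\bar\nabla_k .
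\]
Then $\hat x(t)$ solves \eqref{eq:langevin} with additional drift $e_t$.

Gaussian tail bounds and a union bound give $\varrho=O^*(1)$ such that, with probability at least $1-T^{-10}$,
\begin{equation}\label{eq:noise}
\norm{\xi_k}\le\varrho\quad(k<2T),\qquad
\sqrt{2\theta}\,\norm{V_t-V_s}\le\varrho\gamma\sqrt{1+|t-s|/\gamma}\quad(s,t\le2\gamma T).
\end{equation}
Call a state $(x,h)$ \emph{good} if $f(x)\le2$ and $\norm h\le\varrho_1:=C_M(1+\zeta+\varrho)$, with a sufficiently large constant. Suppose \eqref{eq:noise} holds and the states at steps $0,\dots,k$ are good, where $k<2T$. Then \eqref{eq:stab} and \eqref{eq:local} give, for some $\varrho_2=O^*(1)$,
\begin{equation}\label{eq:step}
\norm{h_{k+1}}\le\varrho_1,\qquad \norm{\hat x_{k+1}-\hat x_k}\le1,\qquad \norm{e_t}<\gamma\varrho_2\quad(t<(k+1)\gamma).
\end{equation}

Define the \emph{switched process} $\tilde x$ as follows. It equals $\hat x$ until the first time at which $\norm{e_t}\ge\gamma\varrho_2$, or at which $t=k\gamma$ and the state is not good. Afterwards it follows \eqref{eq:langevin}. Its additional drift always has norm at most $\gamma\varrho_2$. By (R4), over $K$ steps its divergence from the diffusion satisfies
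\begin{equation}\label{eq:girs}
D_2\le2K\gamma^3\varrho_2^2/\theta=O^*(K\gamma^2).
\end{equation}

\begin{lemma}\label{lem:good}
Let $\mathcal E$ be the event that \eqref{eq:noise} holds and all states up to step $2T$ are good. Then $\Pr(\mathcal E^c)\le2T^{-10}$.
\end{lemma}

\begin{proof}
The initial state is good. Suppose \eqref{eq:noise} holds and $k\le2T$ is the first step whose state is not good. By \eqref{eq:step}, $\tilde x(k\gamma)=\hat x_k$ lies in
\[
A=\{x:\ f(x)>2,\ \norm{x-x_0}\le2T\}.
\]
We have $\pi_0(A)\le(4T)^de^{-2/\theta}$. Lemma~\ref{lem:heat} and Cauchy--Schwarz give $Q_{k\gamma}(x_0,A)\le\exp(-1/(2\theta)+O^*(1))$. By (R1) and \eqref{eq:girs},
\[
\Pr\bigl(\tilde x(k\gamma)\in A\bigr)\le\exp\bigl(-1/(4\theta)+O^*(T^{1/5})\bigr)\le T^{-12}.
\]
A union bound over $k$ finishes the proof.
\end{proof}

\subsection{Step 3: a nearly reversible block kernel}

Let $B$ and $B'$ be the smallest multiples of $\tau$ that are at least $1/\gamma$ and $T^{1/4}$, respectively. Then $B'<B$ and $1\le\gamma B\le2$. Write $T=B_0+NB$ with $B\le B_0<2B$. We divide the run into a first block of length $B_0$ and further blocks of length $B$. Every block ends at a step congruent to $T$ modulo $\tau$.

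For such a step $k$, let $K_j$ be the coefficient of $g_{k-j}$ in $h_k$. By periodicity it does not depend on $k$, and $\norm{K_j}\le C_Me^{-c_Mj}$. Set
\begin{equation}\label{eq:gram}
\Gamma=\frac{\sigma^2}d\sum_{j\ge1}K_jK_j^\top,\qquad
\mathcal H=\operatorname{range}\Gamma,\qquad H(x)=\sum_{j\ge1}K_j\mathcal G(x).
\end{equation}
The space $\mathcal H$ is the sum of the ranges of the $K_j$, and the transition matrix of one period maps $K_j$ to $K_{j+\tau}$. Hence $h$ stays in $\mathcal H$ at these steps, whatever the inputs. On $\mathcal H$ we have $\Gamma\succeq c_M(\sigma^2/d)I$, and $H$ is $C_M$-Lipschitz.

On $\R^d\times\mathcal H$, define
\[
\pi(dx,dh)=\pi_0(dx)\,\mathcal N(H(x),\Gamma)(dh),\qquad
\widehat Q_t(x;dx',dh')=Q_t(x,dx')\,\mathcal N(H(x'),\Gamma)(dh').
\]
The kernel $\widehat Q_t$ ignores the current $h$. It is reversible for $\pi$. It is also positive semidefinite, because $\langle v,\widehat Q_tv\rangle=\norm{Q_{t/2}v_0}^2$, where $v_0(x)=\int v(x,h)\,\mathcal N(H(x),\Gamma)(dh)$.

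\begin{lemma}\label{lem:block}
There is a time-homogeneous Markov chain $(S_j)$ on $\R^d\times\mathcal H$, coupled to the method, with these properties:
\begin{enumerate}
\item[(i)] on $\mathcal E$, $S_j$ is the state at step $B_0+jB$ whenever $B_0+jB\le2T$;
\item[(ii)] its kernel is $\kappa$-reversible with respect to $\pi$, with $\kappa=O^*(T^{-1/4})$;
\item[(iii)] $S_0$ has law $u\pi$ with $\norm u_p\le e^2$, where $p$ is conjugate to $q=1/\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.} In each block, start the switched process afresh from the current state and run it until $B'$ steps remain. Let $x$ be its position then, and put $s=\gamma B'\le1$. If it has switched, draw the final state from $\widehat Q_s(x;\cdot)$.

Otherwise the current state $(x,h)$ is good. Restart the clock, and let $y(t)$ be the gradient flow of $f$ from $x$, which has speed at most $2$. Run the remaining $B'$ steps of the method with one change: before adding the noise at step $k$, project the stacked mean $(\nabla f_i(z_i^k))_i$ onto the ball with center $\mathcal G(y(k\gamma))$ and radius $\varrho_3\gamma\sqrt{B'}$.

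On $\mathcal E$ there is no switch, and Gr\"onwall's inequality gives
\[
\norm{\hat x(t)-y(t)}\le e^s\bigl(s\gamma\varrho_2+\varrho\gamma\sqrt{1+B'}\bigr)=O^*(\gamma\sqrt{B'})\qquad(t\le s).
\]
So, for a suitable $\varrho_3=O^*(1)$, the projection is inactive on $\mathcal E$. This proves (i).

\emph{The last $B'$ steps.} Fix a good state $(x,h)$ and compare five laws of the final state $(x',h')$:
\begin{itemize}
\item $P_1$ is the law just constructed;
\item $P_2$ is obtained from independent inputs $g_k\sim\mathcal N(\mathcal G(y(k\gamma)),(\sigma^2/d)I)$;
\item $P_3=\mathcal N(y(s),2\theta sI)\otimes\mathcal N(H(y(s)),\Gamma)$;
\item $P_4$ has the same first marginal as $P_3$, and $h'\sim\mathcal N(H(x'),\Gamma)$ given $x'$;
\item $P_5=\widehat Q_s(x;\cdot)$.
\end{itemize}
Let $2\le\alpha\le16$. The conditional input means under $P_1$ and $P_2$ differ by at most $\varrho_3\gamma\sqrt{B'}$. By (R1), (R2), and the formula for Gaussians with equal covariance, $D_\alpha(P_1\|P_2)=O^*(s^2)$.

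The law $P_2$ is Gaussian, with the following moments:
\begin{itemize}
\item $x'$ has covariance $2\theta sI$, and its mean is within $2\gamma s$ of $y(s)$;
\item $h'$ has mean $H(y(s))+O^*(\gamma)$ and covariance $\Gamma+O^*(e^{-c_MB'})$, by the decay of $K_j$;
\item the cross-covariance of $x'/\sqrt{2\theta s}$ and $h'$ is $O^*(B'^{-1/2})$, because $\sum_j\norm{K_j}\le C_M$.
\end{itemize}
In coordinates where $P_3$ is standard normal, $P_2$ is therefore $\mathcal N(\mu,I+\Xi)$ with $\norm\mu=O^*(\gamma\sqrt{B'})$ and $\norm\Xi_F=O^*(B'^{-1/2})$. For small $\Xi$, the Gaussian formula gives
\[
D_\alpha(P_2\|P_3)\le C(\norm\mu^2+\norm\Xi_F^2)=O^*(\gamma^2B'+1/B').
\]

Since $H$ is Lipschitz,
\[
e^{(\alpha-1)D_\alpha(P_3\|P_4)}\le\E_{P_3}\exp\bigl(O^*(1)\norm{x'-y(s)}^2\bigr)=e^{O^*(\theta s)}.
\]
Finally, $y(t)+\sqrt{2\theta}\,V_t$ solves \eqref{eq:langevin} with an additional drift of norm at most $\sqrt{2\theta}\,\norm{V_t}$. By Jensen's inequality,
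\[
\E\exp\Bigl(2\alpha^2\int_0^s\norm{V_t}^2dt\Bigr)\le(1-4\alpha^2s^2)^{-d/2}.
\]
Thus (R4) and (R1) give $D_\alpha(P_4\|P_5)=O^*(s^2)$.

We have $s^2=O^*(T^{-3/10})$ and $1/B'\le T^{-1/4}$. Three applications of (R3) give $D_2(P_1\|P_5)=O^*(T^{-1/4})$, uniformly over good states.

\emph{The whole block.} By \eqref{eq:girs}, the first part of a block has divergence $O^*(B\gamma^2)=O^*(T^{-2/5})$ from the diffusion. Given that part, the final state has divergence $O^*(T^{-1/4})$ from $\widehat Q_s$; this divergence is zero after a switch.

By (R2), (R1), and the semigroup property, the block kernel has divergence $O^*(T^{-1/4})$ from $\widehat Q_{\gamma B}$ at every initial state. Since $\int(\ell-1)^2d\widehat Q_{\gamma B}=e^{D_2}-1$, this proves (ii).

The same argument applies to the first block. Hence $u=\ell_0w_{\gamma B_0}$, where $\int\ell_0^2w_{\gamma B_0}\,d\pi\le1+\kappa$. H\"older's inequality gives
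\[
\int u^{4/3}d\pi\le(1+\kappa)^{2/3}\norm{w_{\gamma B_0}}_2^{2/3}.
\]
As $p\le4/3$, Jensen's inequality under $u\pi$ and Lemma~\ref{lem:heat} give
\[
\norm u_p\le\bigl((1+\kappa)^2\norm{w_{\gamma B_0}}_2^2\bigr)^{1/q}\le e^2 .\qedhere
\]
\end{proof}

\subsection{Combining the steps}

Apply Theorem~\ref{thm:chain} with $q=1/\theta$, $m=\lceil3\log T\rceil$, and
\[
\varphi(x,h)=\norm{\nabla f(x)}^2\,\mathbf 1\{f(x)\le2,\ \norm{x-x_0}\le2T\}.
\]
Since $\gamma T/4\le N\le\gamma T$, we have $qm/N=O^*(T^{-1/5})$ and $\kappa N/q=O^*(T^{-1/20})$. The hypotheses therefore hold. Also $\varphi\le4$ and $\norm\varphi_q\le4(4T)^{d/q}\le8$.

Put $\epsilon_k=\E[\norm{\nabla f(\hat x_k)}^2\mathbf 1_{\mathcal E}]$. Lemmas~\ref{lem:good} and~\ref{lem:block} give
\begin{equation}\label{eq:filtered}
\epsilon_T\le\frac mJ\sum_{|j|\le m(J-1)}\epsilon_{T+jB}+CT^{-2}.
\end{equation}

We next pass from block endpoints to all steps. For $k\le k'<k+B$,
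\[
\norm{\nabla f(\hat x_k)}\le\norm{\nabla f(\hat x_{k'})}+\gamma\sum_{l=k}^{k+B-1}\norm{\bar\nabla_l}+\sqrt{2\theta}\,\norm{V_{k'\gamma}-V_{k\gamma}}.
\]
Square, average over $k'$, and use \eqref{eq:local}, $\gamma B\le2$, and $O^*(\gamma^2)\le r$. This gives
\[
\epsilon_k\le\frac CB\sum_{l=k}^{k+B-1}\epsilon_l+Cr .
\]
The blocks that start at the times in \eqref{eq:filtered} form a window of $K\le2mJB$ steps, ending before step $2T$. On $\mathcal E$, the state at the start of this window is good. Conditioning on that state and applying \eqref{eq:descent} shows that the sum of $\epsilon_l$ over the window is at most $12/\gamma+4Kr$. By \eqref{eq:balance},
\[
\epsilon_T\le C\Bigl(\frac mJ+m^2r\Bigr)\le Cm^2\Bigl(\frac1{\gamma T\sqrt\theta}+r\Bigr)\le Cr_T\log^2T .
\]

It remains to pass to the returned model and to account for $\mathcal E^c$. Let $k_\circ$ be the first step whose state is not good. On $\{k_\circ>T\}$,
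\[
\norm{\nabla f(x_i^T)}^2\le2\norm{\nabla f(\hat x_T)}^2+O^*(\gamma^2)\le9 .
\]
This event contributes at most $2\epsilon_T+O^*(\gamma^2)+18T^{-10}$ to the expectation.

The event $\{k_\circ\le T\}$ has probability at most $2T^{-10}$. On it, the state at step $k_\circ-1$ is good, so
\[
f(\hat x_{k_\circ})+\norm{h_{k_\circ}}^2\le O^*(1)\Bigl(1+\max_{k<T}\norm{\xi_k}^2\Bigr).
\]
Apply Lemma~\ref{lem:descent} from the stopping time $k_\circ$, and use $\norm{\nabla f(x_i^T)}^2\le4f(\hat x_T)+C_M\gamma^2\norm{h_T}^2$. The conditional expectation of $\norm{\nabla f(x_i^T)}^2$ is at most $O^*(T)(1+f(\hat x_{k_\circ})+\norm{h_{k_\circ}}^2)$. By Cauchy--Schwarz, this event contributes $O^*(T^{-3})$. Adding the two contributions proves Theorem~\ref{thm:upper}. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Take $x_0=0$ and $f_i=f$ for all $i$. Put $t=\gamma T$, and keep the notation $\theta=\gamma\sigma^2/(2nd)$.

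\subsection{Large learning rates}

Suppose $\gamma\ge\gamma_T$. Let $f(x)=\frac\mu2\norm x^2$ with $\mu=\gamma_T/\gamma\le1$. The vector $y_k=\mu\hat x_k$ satisfies
\[
y_{k+1}=(1-\gamma_T)y_k-\gamma_T\bar\xi_k-\gamma_T^2\bar R_kh_k,
\]
where $\bar R_k$ is the average of the $R_{k,i}$. Let $y_k^0$ solve this recursion without the last term. Then
\[
\E\norm{y_k^0}^2=r_T\,\frac{1-(1-\gamma_T)^{2k}}{2-\gamma_T}.
\]
This is at most $r_T$ for all $k$, and at least $r_T/3$ at $k=T$.

Put $\mathfrak h=\max_{k\le T}(\E\norm{h_k}^2)^{1/2}$. Summing the recursion shows that $y_k-y_k^0$ has $L^2$ norm at most $C_M\gamma_T\mathfrak h$. By \eqref{eq:stab}, $\mathfrak h\le C_M(\sqrt{r_T}+\gamma_T\mathfrak h+\sigma)$, so $\mathfrak h=O^*(1)$. Hence
$\nabla f(x_i^T)=y_T+\gamma_TR'_{T,i}h_T$ is within $O^*(\gamma_T)$ of $y_T^0$ in $L^2$. This gives $\E\norm{\nabla f(x_i^T)}^2\ge r_T/4$.

\subsection{Small learning rates}

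From now on $\gamma<\gamma_T$. The functions depend only on the first coordinate, and positions refer to that coordinate. Let $M_k$ be the first coordinate of $-\gamma\sum_{j<k}\bar\xi_j$. It is a Gaussian martingale with variance $2\theta\gamma k$.

All gradients below have norm at most one. Outside an event of probability $T^{-10}$, we have $\norm{\xi_k}=O^*(1)$ for all $k<2T$. By \eqref{eq:stab}, on this \emph{bounded-noise event} $\norm{h_k}=O^*(1)$, every step has length at most $1/8$, and every query and output is within $1/8$ of $\hat x_k$.

Set $s=1/(8\sqrt{\max\{t,1/r_T\}})$. Let $v(x)$ equal $s$ for $x\le1/(4s)$, decrease linearly to zero on the next unit interval, and vanish afterwards. Then $\int_0^\infty v\le3/8$, and $v$ is $s$-Lipschitz.

If $t\le1/r_T$, take $f'=-v$. Then $\hat x_T\le st+M_T$, with $st\le1/(64s)$ and $\E M_T^2\le1$. With probability at least $1/2$, all outputs are therefore to the left of $1/(4s)$. There the squared gradient is $s^2=r_T/64$, which proves the claim in this case.

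\subsection{Intermediate learning rates}

Suppose $t>1/r_T$, so that $s=1/(8\sqrt t)$. Put
\[
D=2+10\sqrt{\theta t},\qquad x_\star=st+D,\qquad
f'(x)=-v(x)-\tfrac12\bigl(1-|x-x_\star|\bigr)_+ .
\]
This function is $1$-smooth and has initial gap at most $7/8$. For $T\ge T_0$ we have $D\le\sqrt t/48$, and hence $x_\star+1<1/(4s)$.

\paragraph{The cliff is reached in a short window.}
By Kolmogorov's inequality, $\max_{k\le2T}|M_k|\le10\sqrt{\theta t}$ with probability at least $0.96$. Suppose this and the bounded-noise event hold. Up to step $T$, induction gives $\hat x_k=s\gamma k+M_k\le x_\star-2$. Until $\hat x_k$ reaches $x_\star$, its drift is at least $s\gamma$ per step. The first step $k_0$ with $\hat x_{k_0}\ge x_\star$ therefore satisfies
\[
T<k_0\le T+\lceil2D/(s\gamma)\rceil,\qquad \hat x_{k_0}\le x_\star+1/8 .
\]
During the next $\lfloor1/(8\gamma)\rfloor$ steps, the total drift is at most $1/8$. The martingale moves by more than $1/8$ with probability at most $16\theta$.

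Thus, with probability at least $1/2$, we have $|\hat x_k-x_\star|\le3/8$ for at least $1/(8\gamma)$ consecutive steps in $(T,T+3D/(s\gamma)]$. At least $1/(16\gamma\tau)$ of these steps are congruent to $T$ modulo $\tau$, and the interval contains at most $3D/(s\gamma\tau)$ such steps. So there is a deterministic multiple $j$ of $\tau$, with $0<j\le3D/(s\gamma)\le T/2$, such that
\begin{equation}\label{eq:hit}
\Pr\bigl(|\hat x_{T+j}-x_\star|\le3/8\bigr)\ge\frac s{96D}=\frac1{96(16\sqrt t+80t\sqrt\theta)}=:p_0 .
\end{equation}
Since $\gamma<\gamma_T$, \eqref{eq:balance} gives $t\sqrt\theta\le1/r_T$ and $\sqrt t\le d^{1/4}r_T^{-3/4}\le1/r_T$. Hence $p_0\ge cr_T$.

\paragraph{Moving the visit to step $T$.}
Compare this run with one in which $h_j$ is reset to zero at step $j$. Choose a multiple $j'$ of $\tau$ in $[T/8,T/4]$. The Gaussian maximal inequality gives
\[
\Pr\Bigl(\max_{k\le T}|M_k|>st/4\Bigr)\le2e^{-c/\theta}\le T^{-10}.
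\]
Outside this event and on the bounded-noise event, both runs see only the constant gradient $-s$ up to step $j+j'\le3T/4$. Moreover, $\hat x_j\ge-st/4$ and $\norm{h_j}=O^*(1)$.

For a constant gradient, condition on such a state at step $j$. The two states at step $j+j'$ are then Gaussian with a common covariance. Their means differ only in $h$, by $O^*(e^{-c_Mj'})$. Define $\Gamma$ and $\mathcal H$ as in \eqref{eq:gram}, now for steps divisible by $\tau$. The difference of the means lies in $\mathcal H$.

After dividing $\hat x$ by its standard deviation, the common covariance on $\R^d\times\mathcal H$ is $(I\oplus\Gamma)+O^*(j'^{-1/2})$, by the decay of $K_j$. Its inverse has norm $O^*(1)$. The two Gaussian laws are therefore at total variation distance $O^*(e^{-c_Mj'})$. It follows that the reset run satisfies \eqref{eq:hit} with $p_0-CT^{-10}$ in place of $p_0$.

Given $\hat x_j=y$, the last $T$ steps of the reset run are a translate of a fresh run on $f_y(x)=f(x+y)$. For $y\ge-st/4$, this function has initial gap at most $7/8+s^2t/4\le1$. Averaging over $y$, we find a deterministic $y\ge-st/4$ for which the run on $f_y$ satisfies
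\[
\Pr\bigl(|\hat x_T+y-x_\star|\le3/8\bigr)\ge p_0-CT^{-10}.
\]
On the intersection of this event with the bounded-noise event, every output is within $1/2$ of the center of the cliff, so $|f_y'(x_i^T)|\ge1/4$. Therefore $\E\norm{\nabla f_y(x_i^T)}^2\ge p_0/32$ for every $i$. This is \eqref{eq:lower2}, and it is at least $cr_T$. \qed

\end{document}
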